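# Paging with Multiple Caches and Limited Metadata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A caching policy stores contents, and it also stores the metadata on which it bases its decisions. For one cache of size $k$, the $O(k\log k)$ bits kept by LRU are enough for the optimal deterministic competitive ratio. We ask how much metadata is needed in the Multiple Cache Paging (MCP) problem of Vaze and Moharir, where each batch of $m$ requests must be matched to $m$ caches of size $k$.

Fix $m\ge2$, let $k$ be large, and let the catalog have $n\ge 2k$ contents. For $Ck\log n\le s\le k^m$, where $C$ depends only on $m$, we show that the best competitive ratio of a deterministic policy with $s$ bits of metadata is
$$\exp\Big(\tilde\Theta\big((k^m/s)^{1/(m-1)}\big)\Big).$$
Here $\tilde\Theta$ hides powers of $\log k$, and computation within a time-slot is unrestricted. Already with two caches, LRU-sized metadata forces the ratio $2^{k/\mathrm{polylog}\,k}$, and a polynomial ratio requires nearly $k^2$ bits. The lower bound also holds for randomized policies against an adaptive online adversary.

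## I. Introduction

Content delivery networks place banks of small servers near their users. Each server holds part of the catalog and can handle only a limited load, so the operator must decide both where to send each request and what to eject. Practical policies make these decisions from a short record attached to each stored content, such as its position in a recency list.

Vaze and Moharir [1] modeled this setting as the Multiple Cache Paging (MCP) problem. They analyzed two lightweight policies under stochastic arrivals. For arbitrary arrivals, their Theorem 2 states that every online algorithm has an unbounded competitive ratio, and argues this for $m=2$ and $k=4$. That argument treats only algorithms that always use a maximum matching and eject the oldest content. These restrictions lose generality: for fixed $m$ and $k$, a routine phase algorithm has a finite ratio (Proposition 1).

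The phase algorithm, however, remembers up to $k^m$ past batches, whereas ejecting the oldest content takes only $O(k\log k)$ bits. This raises the question of whether a better choice of lightweight rules could also achieve a reasonable ratio. We show that it cannot, and we determine how the achievable ratio depends on the amount of metadata.

### A. Contributions

Throughout, $m\ge 2$ is fixed, the catalog has $n\ge2k$ contents, $s$ is the number of bits of metadata, and
$$\Lambda=(k^m/s)^{1/(m-1)}.$$

1. **Lower bound:** For large $k$ and $k\le s\le k^m$, every deterministic policy has competitive ratio at least $2^{\Omega(\Lambda/\log^7k)}/(4mk)$ (Theorem 1). The same holds for randomized policies against an adaptive online adversary. The policy may be fully centralized.

2. **Matching policy:** For $Ck\log n\le s\le k^m$, a deterministic policy achieves the ratio $2^{O(\Lambda\log^2k)}$ (Theorem 2). It is not computationally efficient. Its purpose is to show that the exponent in the lower bound is optimal up to powers of $\log k$.

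### B. Related Work

*1) Paging with a choice of service:* In a related problem, each request is a set of $l$ pages, one of which must be cached. Feuerstein [3] proved a deterministic lower bound of $\binom{k+l}{l}-1$ and gave a phase algorithm, whose analysis was sharpened by Chiplunkar and Vishwanathan [4]. Chrobak et al. [5] analyze a similar algorithm for heterogeneous cache slots, and Hwang [6] gives randomized algorithms for such problems. For fixed $l$ these bounds are polynomial in $k$, and they place no limit on metadata.

*2) Online algorithms with little state:* Memoryless algorithms were studied by Raghavan and Snir [7], and for the generalized $k$-server problem by Christou, Fotakis and Koumoutsos [8]. Bein, Larmore and Reischuk [9] give optimal randomized paging algorithms with few bookmarks for small caches. Our lower bound allows arbitrary metadata, whose size may be polynomially larger than the number of cached contents.

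*3) Techniques:* The closest lower bounds are the memory–query trade-offs for convex problems of Marsden et al. [10], Blanchard [11], and Yu and Blanchard [12]. As in [11], our adversary hides several levels of constraints and reveals only the lowest violated one. The union bound over states follows Borodin and Cook [13]. In our setting, the metadata is large enough to describe many levels completely, so the levels cannot be treated one at a time. Lemmas 4 and 5 instead charge many levels to a single state.

Lemma 2 alternates between expansion and tabulation hashing, an idea of Christiani, Pagh and Thorup [14]. Their recursion enlarges the universe, while ours enlarges the sets that expand.

Our policy is an online version of the sparsification procedure of Impagliazzo, Paturi and Zane [15]. Its branching rule and the weight argument in Lemma 6 come from the container algorithm of Campos and Samotij [16]. We adapt them to constraints that arrive online and are forgotten on backtracking.

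### C. Modeling Details

We charge only for information carried from one time-slot to the next. A policy may inspect all caches and read the clock for free, and it may use unlimited scratch space within a slot. As in [1], a content is fetched only to serve a request.

## II. System Model

A *configuration* is a tuple $X=(X_1,\dots,X_m)$ of subsets of the catalog, each of size at most $k$. A *batch* is a vector of $m$ contents, with repetitions allowed. A configuration *serves* a batch if the entries can be matched one-to-one to caches that store them.

One batch arrives in each slot, and the policy matches its entries one-to-one to the caches. A cache that lacks its assigned content fetches it, ejecting one content if it is full. Each fetch is a *fault*.

An *$s$-bit policy* has a register of $s$ bits. Its matching, its ejections and the next value of its register are functions of the slot number, the register, the configuration and the batch. A randomized policy may also read a random tape, at no cost. The Cache Most Popular policy of [1] needs no register, and running LRU in every cache needs $O(k\log k)$ bits.

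For $\rho\ge1$, a deterministic policy is *$\rho$-competitive* if there is a constant $a$ such that
$$\mathsf F_{\rm ALG}(R)\le\rho\,\mathsf F_{\rm OPT}(R)+a$$
for all batch sequences $R$. Here $\mathsf F$ counts faults and OPT is the offline optimum. An *adaptive online adversary* [17] sees the policy's configuration, chooses the next batch, and serves it immediately with its own caches. Against this adversary, we compare the expected numbers of faults of the two sides in the same way.

Logarithms are to base 2, and constants in asymptotic notation may depend on $m$.

## III. Preliminaries

Suppose that $Y$ serves the current batch. To *follow* $Y$ means to use a matching with which $Y$ serves it and, on a fault in a full cache $j$, to eject a content outside $Y_j$. Such a content exists because the missing content belongs to $Y_j$.

**Lemma 1.** *Suppose that a policy follows $Y(t)$ in every slot $t$ of an interval, and that no set $Y_j(t)$ loses an element during the interval. Then the policy makes at most $mk$ faults in the interval.*

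*Proof.* Let $X$ be the policy's configuration. The quantity $\sum_j|X_j\cap Y_j(t)|$ never decreases, increases with each fault, and is at most $mk$. ∎

To put our results in perspective, we record what the standard phase algorithm [3], [5] gives for MCP.

**Proposition 1.** *With unrestricted metadata, there is a deterministic $mk^{m+1}$-competitive policy.*

*Proof.* Divide the input greedily into maximal phases that can each be served by one configuration. Follow a configuration that serves all batches seen in the current phase, and change it only when necessary. A phase contains at most $k^m$ distinct batches, counted as multisets, so by Lemma 1 it costs at most $mk\cdot k^m$ faults. OPT faults at least once after the first slot of each completed phase and no later than the first slot of the next. ∎

## IV. Lower Bound on the Competitive Ratio with Limited Metadata

**Theorem 1.** *For every $m\ge2$ there are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$, $n\ge 2k$ and $k\le s\le k^m$. Every $\rho$-competitive deterministic $s$-bit policy satisfies*
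$$\rho\ \ge\ \frac1{4mk}\,2^{\,c\Lambda/\log^7k}.$$
*The same bound holds for randomized $s$-bit policies against an adaptive online adversary.*

The next statement follows by substitution.

**Corollary 1.** *Fix $m\ge2$, let $n\ge2k$, and consider deterministic policies.*

*(i) A policy with $\mathrm{polylog}\,k$ bits per cache position has competitive ratio at least $2^{k/\mathrm{polylog}\,k}$.*

*(ii) A policy whose ratio is polynomial in $k$ uses $\Omega\big(k^m/\log^{8(m-1)}k\big)$ bits.*

*Discussion:* With one cache, LRU has the optimal deterministic ratio $k$ [2]. Corollary 1 therefore gives a precise form to the separation between one and several caches that was proposed in [1]. It covers all matching and ejection rules that use LRU-sized metadata.

In the proof, the contents omitted from one cache are forced to spell out a codeword. The adversary secretly bans symbols at $P=\tilde\Theta(\Lambda)$ levels, and always exposes a banned symbol of the lowest possible level. A policy can pass a level without many failed attempts only if its state already holds substantial information about that level. No state can hold such information about a quarter of the levels, and the slowdowns at the remaining levels multiply.

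## V. A Policy Matching the Lower Bound

We next describe a policy called Branch and Forget (BF). It has an integer parameter $K\ge4m$, and we put $\alpha=1/(4m)$.

BF works in phases. Within a phase, contents receive the *names* $1,\dots,mk$ in order of first request. A *plan* $y$ assigns a set $y(a)\subseteq[m]$ of caches to each name $a$, using each cache at most $k$ times. We identify $y$ with the subset $\{(a,y(a)):a\in[mk]\}$ of $V=[mk]\times2^{[m]}$. Restricted to the names already in use, a plan defines a configuration.

If $y$ does not serve a batch, its *conflict* is
$$e=\{(a,y(a)):a\text{ names a content in the batch}\}.$$
We have $e\subseteq y$ and $1\le|e|\le m$, and no plan containing $e$ serves this batch.

BF keeps a stack of records, which defines a hypergraph $H$ on $V$ as follows. Start with $H=\emptyset$ and read the records from the bottom. Each record specifies a family $\mathcal F$. Delete the edges of $H$ that contain a member of $\mathcal F$, and then add $\mathcal F$ to $H$. There are three types of record:

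- A *conflict record* $e$ has $\mathcal F=\{e\}$.
- A *core record* $(L,j)$ has $\mathcal F=\{L\}$.
- A *petal record* $(L,j)$ has $\mathcal F=\{E\setminus L: L\subseteq E\in H,\ |E|=j\}$, where $H$ is the hypergraph defined by the records below it.

A plan *avoids* $H$ if it contains no edge of $H$. The *current plan* is the first plan, in a fixed order, that avoids $H$. Let $d_j(L)$ be the number of edges of size $j$ that contain $L$. The pair $(L,j)$ is *heavy* if $1\le|L|<j\le m$ and $d_j(L)\ge\alpha K^{j-|L|}$. Figure 1 defines the policy.

```
On arrival of a batch r:
 1: Name the new contents of r. If the names run out, RESTART.
 2: while the current plan does not serve r do
 3:    Push its conflict record.
 4:    while no plan avoids H, or some pair is heavy, do
 5:       if no plan avoids H then                       (backtrack)
 6:          If the stack has no core record, RESTART.
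 7:          Pop the topmost core record (L,j) and all records above it.
 8:          Push the petal record (L,j).
 9:       else
10:          Choose a heavy pair (L,j) with j minimum and, for
             this j, with L maximal. Push the core record (L,j).
11: Follow the current plan.

RESTART: Erase the names and the stack, and process r as the
         first batch of a new phase.
```
*Fig. 1. BRANCH AND FORGET (BF). The register holds only the names and the stack.*

**Theorem 2.** *For every $m\ge2$ there is a constant $C$ such that the following holds for $k\ge2$, $n\ge2k$ and $Ck\log n\le s\le k^m$. For a suitable $K$, BF is a deterministic $s$-bit policy with competitive ratio at most $2^{C\Lambda\log^2k}$.*

Together, the two theorems give the trade-off stated in the abstract. In particular, we obtain the following.

**Corollary 2.** *Fix $m\ge2$ and $1<\gamma<m$, and let $2k\le n\le k^{O(1)}$. As $k\to\infty$, the optimal deterministic competitive ratio with $\lfloor k^\gamma\rfloor$ bits of metadata is*
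$$\exp\Big(k^{\frac{m-\gamma}{m-1}+o(1)}\Big).$$

## VI. Proofs

### A. Proof of Theorem 1

Consider a map $G=(G_1,\dots,G_u)$ from $\{0,1\}^u$ to $(\{0,1\}^\ell)^u$. We call its inputs *seeds*, and we call the elements of $[u]\times\{0,1\}^\ell$ *cells*. For a seed $z$ and a set $A$ of seeds, put
$$\Gamma(z)=\{(i,G_i(z)):i\in[u]\},\qquad\Gamma(A)=\bigcup_{z\in A}\Gamma(z).$$

We first construct an expanding map that has a small circuit. We use the fact that two polynomials of degree $O(u)$ over $\mathbb F_2$ can be multiplied with $O(u\log u\log\log u)$ binary gates [18].

**Lemma 2.** *Let $\ell\ge97$ and $u\ge2$. There is a map $G$ such that $|\Gamma(A)|\ge\frac{11}{12}u|A|$ whenever $|A|\le2^{\ell-96}$. It is computed by a circuit with distinct output wires and $O(u(\ell^2+\log^2u))$ gates, each of which is a Boolean function of at most $\ell$ wires.*

*Proof.* Put $\Delta(A)=u|A|-|\Gamma(A)|$. Call $G$ *$a$-good* if $\Delta(A)\le u|A|/12$ whenever $|A|\le a$. We construct a 2-good map and then repeatedly double $a$.

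*The initial map.* Let $Q$ be a uniformly random $13u\times u$ Toeplitz matrix over $\mathbb F_2$. Let $G_i(z)$ be the $i$th group of 13 bits of $Qz$, padded with zeros. For $z\ne0$, the vector $Qz$ is uniform. The probability that some $z\neq0$ has at least $u/6$ zero groups is therefore at most $2^u2^u2^{-13u/6}<1$. By linearity, some $Q$ gives a 2-good map. Computing $Qz$ is a polynomial multiplication, so $O(u\log^2u+u\ell)$ gates suffice, including copies that make the output wires distinct.

*Ordering a set of seeds.* Suppose that $G$ is $a$-good, with $a\ge2$ and $2a\le2^{\ell-96}$. Let $|A|\le2a$. For each coordinate, join each class of seeds of $A$ that share a value by a path. These paths have $\Delta(A)$ edges in total, and a subset $A'$ spans at most $\Delta(A')$ of them. If $|A|>a$, averaging over the subsets of size $a$ gives
$$\Delta(A)\le\frac{ua}{12}\cdot\frac{|A|(|A|-1)}{a(a-1)}\le\frac{u|A|}4.$$
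The bound $\Delta(A)\le u|A|/4$ also holds when $|A|\le a$.

Counting endpoints of edges shows that some seed of $A$ shares its value with another seed of $A$ in at most $u/2$ coordinates. Put this seed last and repeat with the rest. We obtain an order on $A$ in which each seed $z$ agrees with an earlier seed only on a set $S_z$ of at most $u/2$ coordinates.

*Doubling.* Fix indices $j(i,\nu)\in[u]$, for $i\in[u]$ and $\nu\in[49]$, with the following property: for every $S\subseteq[u]$ with $|S|\le u/2$, fewer than $u/24$ values of $i$ have all 49 indices in $S$. Independent uniform indices fail with probability at most $4^u2^{-49u/24}<1$, so such a choice exists. Take independent uniformly random functions $\phi_{i,\nu}:\{0,1\}^\ell\to\{0,1\}^\ell$, and define
$$G'_i(z)=\bigoplus_{\nu=1}^{49}\phi_{i,\nu}\big(G_{j(i,\nu)}(z)\big).$$

Fix a nonempty $A$ with $|A|\le2a$, ordered as above. Call $(z,i)$ *fresh* if $j(i,\nu)\notin S_z$ for some $\nu$. Call it a *collision* if $G_i'(z)=G_i'(z')$ for an earlier seed $z'$. The value of $\Delta(A)$ for $G'$ is the number of collisions, and at most $u|A|/24$ pairs are not fresh.

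A fresh pair reads a table entry that no earlier pair has read. Conditioned on the earlier pairs, it is thus a collision with probability at most $|A|2^{-\ell}\le2^{-96}$. The probability of at least $u|A|/24$ fresh collisions is at most
$$2^{u|A|}\,2^{-96u|A|/24}=2^{-3u|A|}.$$
There are at most $2^{ux}$ sets of size $x$, and $\sum_{x\ge1}2^{-2ux}<1$. Hence some choice of the functions makes $G'$ a $2a$-good map.

Each doubling adds $50u\ell$ gates, and fewer than $\ell$ doublings are needed. ∎

The next lemma makes the caches evaluate the circuit.

**Lemma 3.** *Let $\ell=mb$ and $K=2^b$. Suppose that $G$ has a circuit as in Lemma 2 with $M$ gates, where $2mK(M+u)\le k$. Using at most $2k$ contents, one can define a set of* base batches, *a batch $r(\omega)$ for each cell $\omega$, and a configuration $Y_z$ for each seed $z$, such that:*

*(i) $Y_z$ serves every base batch, and it serves $r(\omega)$ for every $\omega\notin\Gamma(z)$.*

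*(ii) If $X$ serves every base batch, there is a seed $z(X)$ such that $X$ serves no $r(\omega)$ with $\omega\in\Gamma(z(X))$.*

*Proof.* Split the input wires of each gate into $m$ groups of at most $b$ wires, allowing empty groups, and add the gate's output wire to the first group. Also split the output wires of each $G_i$ into $m$ groups of $b$ wires. This gives $g=m(M+u)$ groups, which we regard as distinct even if they contain the same wires.

Create one content for each group and each assignment of bits to its wires. There are at most $2Kg\le k$ such contents. Add padding contents to obtain a set $W$ of size exactly $k$. The following subsets of $W$ are *forbidden*:

- a single padding content;
- two contents that disagree on a wire;
- $m$ contents, one from each group of a gate, that describe an incorrect evaluation of that gate.

Let $W_z$ consist of the $g$ contents that agree with the computation on input $z$. It has no forbidden subset. Conversely, consider a subset of $W$ with at least $g$ elements and no forbidden subset. It has no padding and at most one content from each group, so it has exactly one from each group. These contents agree on all wires and respect all gates, so the subset equals $W_z$ for some $z$.

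For nonempty $e\subseteq W$ with $|e|\le m$, let $r[e]$ be a batch that lists the elements of $e$, repeating one of them as needed. For a cell $\omega=(i,x)$, let $e_\omega$ consist of the $m$ contents that spell $x$ on the groups of $G_i$, and put $r(\omega)=r[e_\omega]$. Note that $e_\omega\subseteq W_z$ if and only if $\omega\in\Gamma(z)$.

Take a set $U$ of $g$ further contents. The base batches are $r[e]$ for all forbidden $e$, and $(a,w,\dots,w)$ for all $a\in U$ and $w\in W$. In $Y_z$, cache 1 stores $U\cup(W\setminus W_z)$ and every other cache stores $W$. This configuration serves every $(a,w,\dots,w)$, and it serves $r[e]$ whenever $e\not\subseteq W_z$. This proves (i).

Now let $X$ serve all base batches. Some cache stores a content of $U$, and therefore lacks some $w\in W$. This cache must serve an entry of $(a,w,\dots,w)$ for every $a\in U$, so it stores all of $U$. It therefore lacks at least $g$ contents of $W$. These contents include no forbidden set $e$, since the cache could then serve no entry of $r[e]$. Hence they form some $W_z$. For $\omega\in\Gamma(z)$, the cache can serve no entry of $r(\omega)$, which proves (ii). ∎

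**Parameters.** Put $\lambda=\log k$. We will take $c\le1$, so the theorem is trivial unless $\Lambda\ge\lambda^7$, which we now assume. Also $\Lambda\le k$, since $s\ge k$.

Let $\kappa\ge1$ be a constant to be chosen below, and let $k$ be large in terms of $m$ and $\kappa$. Let $K$ be the power of two with
$$\kappa k\lambda^3/\Lambda\le K<2\kappa k\lambda^3/\Lambda,$$
and put $\ell=m\log K$. Then $\lambda^3\le K\le k$, so $97\le\ell\le m\lambda$. Set
$$u=\Big\lfloor\frac{c_0k}{K\lambda^2}\Big\rfloor,\qquad h=\lceil\log u\rceil+1,\qquad q=\Big\lfloor\frac{2^{\ell-99}}h\Big\rfloor,$$
$$\delta=\frac{16h\ln(2u)}u,\qquad P=\Big\lfloor\frac1{4\delta}\Big\rfloor,\qquad T=\lfloor2^{P/4}\rfloor.$$

The circuit of Lemma 2 has $O(u\lambda^2)$ gates. We can therefore choose $c_0\in(0,1]$, depending only on $m$, so that Lemma 3 applies. We have $u=\Omega(\Lambda/(\kappa\lambda^5))$, and in particular $u=\Omega(\lambda^2/\kappa)$. For large $k$ it follows that
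$$\tfrac18\le\delta P\le\tfrac14,\qquad P+1\le2^{h-1},\qquad 8hq\le2^{\ell-96}\le2^{u/2-1}.\tag{1}$$

Moreover, $qu\ge c_1kK^{m-1}/\lambda^3$ for a constant $c_1>0$ that depends only on $m$. Since $(k/\Lambda)^{m-1}=s/k$, this is at least $c_1\kappa s$. We fix $\kappa$ so that
$$qu\ge128(3m+4)s.\tag{2}$$
With $\kappa$ fixed, $P=\Omega(u/\lambda^2)=\Omega(\Lambda/\lambda^7)$.

**The request rule.** Let $B_1,\dots,B_P$ be sets of cells, which we call *levels*, and let $i^*\in[u]$. Let $Z_p$ be the set of seeds $z$ for which $\Gamma(z)$ is disjoint from $B_1\cup\dots\cup B_p$. Thus $Z_0\supseteq\dots\supseteq Z_P$, and $Z_0$ contains all seeds.

A *round* has $T$ slots. If the policy's configuration $X$ at the start of a slot fails to serve some base batch, the first such batch is requested. Otherwise, we say that the policy *shows* the seed $z=z(X)$, and $r(\omega)$ is requested for the following cell $\omega\in\Gamma(z)$:

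- If $z\in Z_{p-1}\setminus Z_p$, then $\omega$ is the first cell of $\Gamma(z)\cap B_p$.
- If $z\in Z_P$, then $\omega=(i^*,G_{i^*}(z))$.

By Lemma 3(ii), the policy faults in every slot. A seed receives the same reply each time it is shown.

For the next two lemmas, fix a deterministic policy and the history before the round. A *state* consists of a slot of the round, a register value and a configuration. Each cache can hold only contents from Lemma 3 and contents that it held when the round began. Since $T\le 2^k$ and $k\le s$, the number of states is at most
$$T\,2^s\,2^{3mk}\le2^{(3m+2)s}.$$

From any state, the request rule determines a run up to the end of the round. Level $p$ is *cheap* at a state if some initial segment of this run shows at least $q$ distinct seeds of $Z_p$ and at most $4hq$ distinct seeds of $Z_{p-1}$.

**Lemma 4.** *Put each cell in each $B_p$ independently with probability $\delta$. With probability at least $1-2^{-u}$, for every $i^*$ and every state, fewer than $P/4$ levels are cheap.*

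*Proof.* Fix a state $\sigma$, a level $p$, and the sets $B_1,\dots,B_{p-1}$. A *guide* is a word of length $4hq$ over the alphabet $[u]\times\{0,1\}$. Each guide defines a simulated run from $\sigma$.

The base batches and the replies to seeds outside $Z_{p-1}$ are already determined. For the $j$th distinct seed $z\in Z_{p-1}$ that is shown, use the $j$th letter $(i,\beta)$ of the guide: reply with the cell $(i,G_i(z))$ whenever $z$ is shown, and mark $z$ if $\beta=1$. Stop when the round ends or when a further letter would be needed.

Let $E_{\sigma,p}$ be the event that some guide marks a set $A$ of exactly $q$ seeds with $\Gamma(A)\cap B_p=\emptyset$. This event depends only on $B_1,\dots,B_p$. If $p$ is cheap at $\sigma$ for any $i^*$, then $E_{\sigma,p}$ occurs, because a guide can reproduce the initial segment and mark $q$ of its seeds from $Z_p$.

The set marked by a guide does not depend on $B_p$. By Lemma 2 and the definition of $\delta$,
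$$\mathbb P(E_{\sigma,p}\mid B_1,\dots,B_{p-1})\le(2u)^{4hq}e^{-\delta uq/2}=e^{-\delta uq/4}.$$

Fix a set of at least $P/4$ levels. By successive conditioning and (1), the probability that $E_{\sigma,p}$ occurs for all of them is at most $e^{-\delta uqP/16}\le e^{-uq/128}$. By (2), a union bound over states and sets of levels gives a failure probability of at most
$$2^{(3m+2)s}\,2^P\,e^{-uq/128}\le2^{-s}\le2^{-u}.\qquad∎$$

We next show that rapid progress forces many levels to be cheap at one state. A *$p$-block* is an interval of slots in which at least $q$ distinct seeds of $Z_p$ are shown. An interval that shows at least $xq$ such seeds can be partitioned into $x$ consecutive $p$-blocks, by cutting after every $q$ first appearances until $x-1$ cuts have been made.

**Lemma 5.** *Fix any $B_1,\dots,B_P$ and $i^*$, and let $0\le p\le P$. Suppose that an interval $J$ of the run is partitioned into $h$ consecutive $p$-blocks. Then, at the start of some slot of $J$, at least $p/2-\log|J|$ of the levels $1,\dots,p$ are cheap.*

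*Proof.* We use strong induction on $p$. Let the blocks be $I_1,\dots,I_h$. Let $y_j$ be the least $y\in\{1,\dots,p\}$ such that $I_j$ shows at least $2hq$ distinct seeds of $Z_{p-y}$. If there is no such $y$, put $y_j=p+1$.

There is an index $j<h$ with $y_j\le2y_{j+1}$. Otherwise, (1) would give $y_1>2^{h-1}\ge P+1$, which is impossible. Fix this $j$.

Let $1\le y<\min(y_j,y_{j+1})$. The segment from any slot of $I_j$ to the end of $I_{j+1}$ shows fewer than $4hq$ distinct seeds of $Z_{p-y}$. It contains $I_{j+1}$, so it shows at least $q$ distinct seeds of $Z_p\subseteq Z_{p-y+1}$. Thus level $p-y+1$ is cheap at every slot of $I_j$. This gives at least $y_j/2-1$ cheap levels, all greater than $p-y_j$.

If $y_j=p+1$, we are done, because $|J|\ge2$. This case includes $p=0$.

Otherwise, partition $I_j$ into $2h$ consecutive $(p-y_j)$-blocks. Either the first $h$ or the last $h$ of them form an interval of length at most $|J|/2$. By induction, this interval has a slot at which at least
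$$(p-y_j)/2-\log|J|+1$$
of the levels $1,\dots,p-y_j$ are cheap. Adding the two counts proves the lemma. ∎

*Proof of Theorem 1.* For the random levels of Lemma 4, (1) gives
$$\mathbb E|Z_P|=2^u(1-\delta)^{uP}\ge2^u4^{-\delta uP}\ge2^{u/2}.$$
Since $|Z_P|\le2^u$ and $8hq\le2^{u/2-1}$, it follows that
$$\mathbb P(|Z_P|\ge8hq)\ge2^{-u/2-1}.\tag{3}$$

At the start of each round, the adversary draws fresh levels conditioned on $|Z_P|\ge8hq$. By Lemma 2, there is a coordinate $i^*$ in which the seeds of $Z_P$ take at least $4hq$ values. The adversary picks one of these values uniformly, and then a seed $z^*\in Z_P$ that has it.

It then uses the request rule, while following $Y_{z^*}$ with its own caches. It ends the round early if the next batch would be one that $Y_{z^*}$ does not serve. By Lemma 1, it makes at most $mk$ faults per round. By Lemma 3(i), the round ends early only if the policy shows a seed $z\in Z_P$ with $G_{i^*}(z)=G_{i^*}(z^*)$.

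Condition on the earlier rounds and on the policy's random tape, if it has one. Consider the full run of $T$ slots, ignoring early termination. Given the levels and $i^*$, this run does not depend on $z^*$.

By Lemma 4 and (3), with probability at least $1-2^{1-u/2}\ge3/4$, every state has fewer than $P/4$ cheap levels. In that case the run shows fewer than $hq$ distinct seeds of $Z_P$. Otherwise, Lemma 5 would give a state with at least $P/2-\log T\ge P/4$ cheap levels. The random value $G_{i^*}(z^*)$ then differs from the values of all these seeds with probability at least $3/4$.

The round therefore lasts $T$ slots with probability at least $9/16$, and the policy makes at least $T/2$ faults in expectation. Over $N$ rounds, it makes at least $NT/2$ faults in expectation. The adversary, and hence also OPT, makes at most $Nmk$. Letting $N\to\infty$ gives
$$\rho\ge\frac T{2mk}\ge\frac{2^{P/4}}{4mk}.$$
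Since $P=\Omega(\Lambda/\log^7k)$, both assertions follow. ∎

### B. Proof of Theorem 2

Here $K$ is again the parameter of BF. Put $v=|V|=m2^mk$ and $D=3vK^{m-1}$.

**Lemma 6.** *The stack always has at most $D$ records, of which at most $12mv/K$ are petal records.*

*Proof.* We first show, by induction along the stack, that $H$ is an antichain of nonempty sets of size at most $m$, and that
$$d_j(L)\le2\alpha K^{j-|L|}\qquad\text{for }1\le|L|<j\le m.\tag{4}$$

Consider a record with family $\mathcal F$, and let $H$ be the hypergraph below it. All members of $\mathcal F$ have the same size $i\ge1$, and none contains an edge of $H$. For a conflict record, this holds because the conflict lies in a plan that avoids $H$. For the other records, each member of $\mathcal F$ is a proper subset of an edge of the antichain $H$. The updated hypergraph is therefore an antichain.

No pair $(L',i)$ is heavy in $H$. Indeed, a conflict record is pushed only when no pair is heavy, and for a core or petal record $(L,j)$ we have $i<j$ with $j$ minimum.

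To preserve (4), it thus suffices to show that each $L'$ with $1\le|L'|<i$ lies in at most $\alpha K^{i-|L'|}$ members of $\mathcal F$. If $|\mathcal F|=1$, this follows from $\alpha K\ge1$. For a petal record, the number is zero if $L'$ meets $L$. Otherwise it equals $d_j(L\cup L')$, which is less than $\alpha K^{i-|L'|}$ by the maximality of $L$. This completes the induction.

Now give each set $E$ the weight $K^{-|E|}$, and let $w(\cdot)$ denote total weight. By (4), the edges deleted because they contain a given $f\in\mathcal F$ have total weight at most
$$\sum_{j=|f|+1}^m2\alpha K^{j-|f|}K^{-j}\le\tfrac12K^{-|f|}.$$
Each record therefore increases $w(H)$ by at least $w(\mathcal F)/2$. Applying (4) to singletons gives
$$w(H)\le\frac vK+\sum_{j=2}^mv\cdot2\alpha K^{j-1}K^{-j}\le\frac{3v}{2K}.$$

Hence the families on the stack have total weight at most $3v/K$. Every record has $w(\mathcal F)\ge K^{-m}$. A petal record has $w(\mathcal F)\ge\alpha$, because its pair is heavy. Both bounds follow. ∎

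**Lemma 7.** *At most $D(D+1)^{12mv/K}$ conflict records are pushed in a phase, and BF finishes processing every batch. If BF restarts, no configuration serves all batches of the ending phase together with the current batch.*

*Proof.* Read the core and petal records from the bottom of the stack, writing 0 for a core and 1 for a petal. Pad this word with zeros to length $D$. Pushing a conflict or core record leaves the word unchanged, and backtracking increases it lexicographically.

By Lemma 6, there are at most $(D+1)^{12mv/K}$ possible words, and at most $D$ records are pushed while the word stays fixed. This proves the first assertion. It also shows that the loops cannot run forever within a phase.

Call a plan *valid* if it serves all batches seen in the phase, including the current one. We claim that every valid plan $y$ satisfies at least one of the following:

- $y$ avoids $H$.
- For some core record $(L,j)$ on the stack, $y$ contains $L$ and avoids the hypergraph below that record.

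The claim holds for the empty stack, and a new batch can only shrink the set of valid plans. Pushing a conflict record preserves the claim, since no valid plan contains the conflict. Pushing a core record preserves it, since a plan either contains $L$ or does not.

Just before a backtrack, every valid plan satisfies the second condition. If its core record is not the topmost one, that record remains on the stack. If it is the topmost one, then $y$ contains $L$ but no edge $E$ of the hypergraph below. So $y$ contains no set $E\setminus L$, and it avoids the hypergraph obtained by pushing the petal record. This proves the claim.

A restart in line 6 therefore occurs only if no plan is valid. A restart in line 1 occurs only if more than $mk$ distinct contents have been requested. In either case, no configuration serves all the batches. Since every single batch is served by some configuration, BF never restarts on the first batch of a phase, and so it finishes processing every batch. ∎

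*Proof of Theorem 2.* The current plan changes only after a conflict record is pushed. While the plan is fixed, its configuration only grows as names are assigned. By Lemmas 1 and 7, BF makes at most
$$mk\,(D+1)^{1+12mv/K}\tag{5}$$
faults per phase.

OPT's configuration after the first slot of a phase serves that slot's batch. By Lemma 7, if the phase is completed, OPT must fault after that slot and no later than the first slot of the next phase. These intervals are disjoint, so (5) bounds the competitive ratio.

The names take $mk\lceil\log(n+1)\rceil$ bits, which is at most $s/2$ if $C$ is large. A record is specified by its type, at most $m$ elements of $V$, and possibly an integer $j\le m$. The stack thus takes at most $c_2kK^{m-1}\log k$ bits, for a constant $c_2\ge1$. The hypergraph and the current plan are recomputed in each slot. Choose
$$K=\Big\lfloor\Big(\frac s{2c_2k\log k}\Big)^{1/(m-1)}\Big\rfloor.$$

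For large $C$ we have $4m\le K\le k$, and the register needs at most $s$ bits. Finally, $v/K=O(\Lambda\log k)$, $\log(D+1)=O(\log k)$ and $\Lambda\ge1$. The logarithm of (5) is therefore $O(\Lambda\log^2k)$. ∎

## VII. Conclusions

For every fixed number $m\ge2$ of caches, we determined the trade-off between metadata and deterministic competitive ratio in MCP, for budgets between $Ck\log n$ and $k^m$ bits and up to powers of $\log k$ in the exponent. A polynomial ratio is achievable, but only with nearly $k^m$ bits. Policies with LRU-sized metadata have a nearly exponential ratio, however well the caches are coordinated. Our lower bound uses the adversary's view of the caches, and it leaves open the trade-off for randomized policies against an oblivious adversary.
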